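# On kernel estimation of a sharp peak of pairwise means: fractional Brownian limits and efficiency under symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the mode θ of the density of $(X_1+X_2)/2$ from a sample with unknown bounded density $f$. If $f$ is symmetric, θ is its centre. We assume that the peak is a symmetric cusp of unknown order γ < 1/2, with a power remainder and a finite information integral. A data-driven kernel estimate, formed from all pairwise means, then converges locally to the log-likelihood of the fractional Brownian experiment with Hurst index γ + 1/2. For a family of Gaussian process priors on symmetric shapes, the corresponding kernel estimate is asymptotically the true integrated log-likelihood. This gives a non-Gaussian semiparametric Bernstein–von Mises theorem and an exact efficiency bound. The bound holds almost everywhere under each of these priors, and a single estimator attains it. Almost everywhere, no estimator is asymptotically normal at the optimal rate. Asymptotically exact tests and confidence intervals are obtained nevertheless.

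AMS subject classification: 62G05, 62G07, 62G20

Key words and phrases: mode, kernel smoothing, non-smooth peaks, centre of symmetry, fractional Brownian motion, semiparametric efficiency

## 1 Introduction

Since Parzen (1962), modes have commonly been estimated by maximizing a kernel estimate. At a smooth peak this leads to asymptotic normality (see Romano, 1988). Ziegler (2003) asked how far symmetry of the peak can replace smoothness, studied symmetric kinks, and left the choice of bandwidth open. For independent observations, the optimal rates at peaks of any order are now known (Arias-Castro, Qiao and Zheng, 2022). Much less is known about limit laws and efficiency when the curve is unknown.

Symmetric non-smooth peaks arise naturally in the following way. Let $X_1,\dots,X_n$ be i.i.d. with bounded density $f$. The mean of two observations has density

$$g(y)=2\int f(y+z)f(y-z)\,dz=2\int f^2-\int\big(f(y+z)-f(y-z)\big)^2dz. \tag{1}$$

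Its mode θ is therefore the point about which $f$ is most nearly symmetric in $L^2$. If $f$ is symmetric, then θ is its centre and the peak of $g$ is symmetric. The rougher $f$ is, the sharper that peak becomes. We study the case

$$g(\theta)-g(\theta+t)\sim c|t|^\gamma,\qquad 0<\gamma<1/2. \tag{2}$$

For symmetric $f$ this means $L^2$-smoothness γ/2 < 1/4, as when $\log f$ resembles a fractional Brownian path with small Hurst index. The Fisher information is then infinite. Kinks of $g$, where γ = 1, are not covered.

Our main finding is that the $\binom n2$ strongly dependent pairs carry exactly as much information about θ as independent pairs would. Under Assumption $\mathcal F$, a weighted and quantitative form of (2), we prove the following.

* With kernel, weights and bandwidth chosen from the data, the kernel mode and an associated weighted mean converge at rate $n^{-2/(1+2\gamma)}$. Their limits are those of the maximum likelihood and Pitman estimators in the fractional Brownian experiment with index $H=\gamma+1/2$. Symmetry of $f$ is not needed (Theorem 1).
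* Under the Gaussian process priors of Section 4, which live on symmetric densities, the kernel estimate is locally the integrated log-likelihood. This identifies the limit experiment and the limit of the posterior (Theorem 2).
* Outside a prior null set, no estimator beats the weighted mean in asymptotic quadratic risk, even if it uses the symmetry. Nor is any estimator asymptotically normal at this rate (Theorem 3).

The efficiency statement does not follow from the theory for independent data, because the pairs determine the whole sample. Indeed, with a known symmetric shape the faster rate $n^{-1/\gamma}$ is attainable.

For symmetric densities with finite Fisher information, Stone (1975) showed that ignorance of the shape costs nothing. Gupta, Lee and Price (2023) give bounds in terms of a smoothed Fisher information. Compton and Valiant (2025) and Wang and Gao (2026) attain known-shape rates under shape constraints, up to logarithms and constants respectively. Compton and Valiant also show that this is impossible for general symmetric unimodal densities. These results do not identify a limit experiment that replaces Stone's when adaptation fails.

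The fractional Brownian experiment comes from parametric cusp models (Prakasa Rao, 1968; Ibragimov and Has'minskii, 1981). Kernel estimates over all pairs go back to Frees (1994). Shiotani, Hayashi and Koike (2026) use their modes to estimate a lag between stationary point processes. They obtain nearly optimal rates and note that the limit law of kernel modes at non-smooth peaks is unknown. Koike (2016) found limit experiments for a lag between Brownian motions. Semiparametric posterior limits of normal and exponential type are due to Castillo (2012) and Kleijn and Knapik (2012), among others.

Section 2 states the assumptions. Section 3 gives the limit law, Section 4 the efficiency bound, and Section 5 a test for a preassigned location. Limit statements for a fixed density are pointwise, and no uniformity over densities is claimed.

## 2 Assumptions

Put $Y_{il}=(X_i+X_l)/2$ and $Z_{il}=(X_i-X_l)/2$. Let $\mathcal L$ be the set of even, bounded Lipschitz functions, with norm $\|\varphi\|=\sup|\varphi|+\mathrm{Lip}(\varphi)$. For $\varphi\in\mathcal L$ define

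$$g_\varphi(y)=2\int\varphi(z)f(y+z)f(y-z)\,dz,\qquad p(z)=2f(\theta+z)f(\theta-z). \tag{3}$$

**Assumption $\mathcal F$.** There are $\gamma\in(0,1/2)$, $\delta>0$, $C<\infty$ and an even integrable function $q$ such that

$$f \text{ is bounded, and } \theta \text{ is the only maximizer of } g, \tag{4}$$

$$\Big|g_\varphi(\theta+t)-g_\varphi(\theta)+|t|^\gamma\!\int\varphi q\Big|\le C\|\varphi\|\,|t|^{\gamma+\delta}\qquad(\varphi\in\mathcal L,\ |t|\le1), \tag{5}$$

$$\int q>0,\qquad I:=\int q^2/p<\infty\quad(\text{with } 0/0=0). \tag{6}$$

**Remarks** (a) The function $q$ describes how much pairs at each distance contribute to the cusp. None of the quantities in $\mathcal F$ is assumed known.

(b) Proposition 3 provides symmetric examples. Given any example, the density proportional to $fe^\psi$ is another one if ψ has small supremum and Lipschitz norms. To see this, apply (5) to $\varphi(z)e^{\psi(\theta+z)+\psi(\theta-z)}$. Thus $\mathcal F$ does not force symmetry of $f$.

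The normalization will be

$$r_n=\big(\kappa In^2/2\big)^{-1/(2H)},\qquad H=\gamma+\tfrac12,\qquad \kappa=\int\big(|v-1|^\gamma-|v|^\gamma\big)^2dv. \tag{7}$$

Since γ < 1/2, we have $\kappa<\infty$ and $nr_n\to0$ at a polynomial rate. Let $W$ be two-sided fractional Brownian motion with $E(W(u)-W(v))^2=|u-v|^{2H}$, and put

$$\Lambda(u)=e^{W(u)-|u|^{2H}/2},\qquad \pi=\frac{\Lambda}{\int\Lambda},\qquad \xi=\arg\max\Lambda,\qquad \zeta=\int u\,\pi(u)\,du. \tag{8}$$

By Gaussian concentration, $\log\Lambda(u)\le-|u|^{2H}/4$ for all large $|u|$ almost surely, and ξ has all moments. It is a.s. unique (Kim and Pollard, 1990, Lemma 2.6).

Our kernel has a cusp itself. The unnormalized, weighted kernel estimate is

$$L_n(x)=\sum_{i<l}a_n(Z_{il})\,K_h(Y_{il}-x),\qquad K_h(v)=\big(h^{\gamma_n}-|v|^{\gamma_n}\big)_+, \tag{9}$$

considered on a compact interval $J_n$. At first the tuning sequences are non-random and satisfy the following for some $c\in(0,1)$.

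**Assumption $\mathcal K$.**

$$\gamma_n-\gamma=O(n^{-c}), \tag{10}$$

$$a_n\in\mathcal L,\qquad \|a_n\|=O(\log n),\qquad \int(a_n-q/p)^2p\to0. \tag{11}$$

**Assumption $\mathcal H$.**

$$h/r_n\to\infty,\qquad h/r_n=O(\log n), \tag{12}$$

$$[\theta-n^{-1},\theta+n^{-1}]\subset J_n\subset[\theta-n^{-c},\theta+n^{-c}]. \tag{13}$$

Proposition 2 shows how to meet these conditions from the data.

## 3 Toward a limit law

We need two facts about U-statistics. Write $N=\binom n2$, and let $\|\cdot\|_k$ be the $k$-th moment norm. For a bounded symmetric function $F$, put $F_1(x)=EF(x,X_1)$ and $\tilde F(x,x')=F(x,x')-F_1(x)-F_1(x')+EF$. Hoeffding's decomposition reads

$$\Sigma_F:=\sum_{i<l}\big(F(X_i,X_l)-EF\big)=\sum_{i<l}\tilde F(X_i,X_l)+(n-1)\sum_i\big(F_1(X_i)-EF\big). \tag{14}$$

First, by Giné, Latała and Zinn (2000, Section 3), for $k\ge2$ the first sum on the right has moment norm at most

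$$C_k\Big\{n(E\tilde F^2)^{1/2}+\big(n\sup_xE\tilde F(x,X_1)^2\big)^{1/2}+\sup|\tilde F|\Big\}.$$

Suppose that $|F|\le A$, and that $F$ vanishes unless $(x+x')/2$ lies in a set of measure $O(h)$. Then $\sup_xE|F(x,X_1)|=O(Ah)$. Since $nh\to0$, we obtain

$$\|\Sigma_F\|_k\le C_k\big\{n(EF^2)^{1/2}+A(1+n^{3/2}h)\big\},\qquad \operatorname{Var}\Sigma_F=N\,EF^2+O(n^3A^2h^2). \tag{15}$$

Second, let $F$ depend on $n$, with $\operatorname{Var}\Sigma_F\to v$, $\sup|F|\to0$ and $n\sup_xE|F(x,X_1)|\to0$. Then $\Sigma_F$ converges in law to $N(0,v)$ (Jammalamadaka and Janson, 1986, Theorem 2.1).

The dependence between pairs will be negligible because $n^{3/2}r_n^{1+\gamma}\asymp r_n^{1/4-\gamma/2}$. This gives

$$r_n^\gamma(1+n^{3/2}h)\log n\to0. \tag{16}$$

**Proposition 1** *Under $\mathcal F$, $\mathcal K$ and $\mathcal H$, the process $\ell_n(u)=L_n(\theta+r_nu)-L_n(\theta)$ converges in law to $\log\Lambda$, uniformly on compact sets. Moreover, for some $c_1>0$,*

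$$\lim_{R\to\infty}\limsup_nP\big(\ell_n(u)>-c_1|u|^{\gamma/2}\text{ for some }|u|\ge R\text{ with }\theta+r_nu\in J_n\big)=0. \tag{17}$$

**Proof** Take θ = 0. Write $r=r_n$, $a=a_n$, $M=h/r$ and $d_u(v)=K_M(v-u)-K_M(v)$. Then

$$\ell_n(u)=r^{\gamma_n}\sum_{i<l}a(Z_{il})\,d_u(Y_{il}/r),\qquad Nr^{1+2\gamma_n}\to\frac1{\kappa I}.$$

By (11), both $\int aq$ and $\int a^2p$ tend to $I$. By (5), (10) and (11), there is $c'>0$ such that, uniformly in $|rv|\le3n^{-c}$,

$$g_a(rv)=g_a(0)-r^{\gamma_n}\Big\{|v|^{\gamma_n}\!\int aq+O\big(n^{-c'}(M+|v|)^{\gamma_n}\big)\Big\},\qquad g_{a^2}(rv)=I+o(1). \tag{18}$$

*The mean.* Since $\int d_u=0$ and $M=O(\log n)$, (18) gives, uniformly in the relevant range of $u$,

$$E\ell_n(u)=-\big(\kappa^{-1}+o(1)\big)\mu(u)+o(1)(1+|u|)^{\gamma_n},\qquad \mu(u)=\int d_u(v)|v|^{\gamma_n}dv.$$

Insert $|v|^{\gamma_n}=M^{\gamma_n}-K_M(v)+(|v|^{\gamma_n}-M^{\gamma_n})_+$ to obtain

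$$\mu(u)=\frac12\int d_u^2+\int K_M(v-u)\big(|v|^{\gamma_n}-M^{\gamma_n}\big)_+dv. \tag{19}$$

For bounded $u$, the last integral is $O(M^{2\gamma_n-2})$. By dominated convergence, $d_u\to|v|^\gamma-|v-u|^\gamma$ in $L^2$. Hence $E\ell_n(u)\to-|u|^{2H}/2$ locally uniformly.

For all $u$ and some $c_2>0$ we also have

$$\mu(u)\ge c_2|u|^{\gamma_n}\min(|u|,M)^{1+\gamma_n}. \tag{20}$$

If $|u|\le4M$, use the first term of (19), noting that $|d_u(v)|\ge|u/4|^{\gamma_n}-|u/8|^{\gamma_n}$ for $|v|\le|u|/8$. If $|u|>4M$, use the second term, noting that $|v|\ge3|u|/4$ on the support of its integrand.

*The fluctuations.* Put $\bar\ell_n=\ell_n-E\ell_n$ and $\omega=\min(|u-u'|,M)$. We have $|d_u-d_{u'}|\le\omega^{\gamma_n}$ and $\int(d_u-d_{u'})^2\le C\omega^{1+2\gamma_n}$. Thus (15), (16) and (18) yield

$$\|\bar\ell_n(u)-\bar\ell_n(u')\|_k\le C_k\big(\omega^{\gamma_n+1/2}+\omega^{\gamma_n}\big). \tag{21}$$

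They also show that $\operatorname{Var}(\ell_n(u)-\ell_n(u'))\to|u-u'|^{2H}$ for fixed $u,u'$.

A fixed linear combination of values of $\bar\ell_n$ has the form $\Sigma_F$ with $A=O(r^\gamma\log n)$. So the central limit theorem quoted above applies, and the finite-dimensional laws converge to those of $W$. Tightness follows from (21) with large $k$ and Kolmogorov's criterion.

*The tails.* The same criterion gives, for integers $j\ge1$ in the relevant range,

$$\Big\|\sup_{j\le|u|\le j+1}|\bar\ell_n(u)|\Big\|_k\le C_k\min(j,M)^{\gamma_n+1/2}.$$

By (20), the mean on this set is at most $-c_3j^{\gamma_n}\min(j,M)^{1+\gamma_n}$ for large $n$, with $c_3>0$. The fluctuation exceeds half of this amount with probability $O(j^{-k\gamma_n})$. Taking $k$ large and summing over $j$ proves (17). □

We now choose the tuning from the data. Split the first $2m$ observations, $m=\lfloor\sqrt n\rfloor$, into $m$ disjoint pairs with means $Y_j$ and half-differences $Z_j$. Put $\tau=m^{-1/16}$, $b=\tau^4$ and

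$$\hat g_\varphi(y)=\frac1{mb}\sum_{j=1}^m\varphi(Z_j)\big(1-|Y_j-y|/b\big)_+ .$$

Let $\tilde\theta$ be the smallest maximizer of $\hat g_1$, and put $\hat D_\varphi(t)=\hat g_\varphi(\tilde\theta)-\hat g_\varphi(\tilde\theta+t)$. Define

$$\gamma_n=\frac{\log\big(\hat D_1(\tau^2)/\hat D_1(\tau)\big)}{\log\tau},\qquad \hat B(\varphi)=\tau^{-\gamma_n}\hat D_\varphi(\tau),\qquad \hat V(\varphi)=\hat g_{\varphi^2}(\tilde\theta).$$

Enumerate the even, continuous, compactly supported, piecewise linear functions with rational vertices as $\varphi_1,\varphi_2,\dots$. Let $a_n$ be the first maximizer of $2\hat B-\hat V$ among the $\varphi_j$ with $j\le\log n$ and $\|\varphi_j\|\le\log n$.

Define $\hat r$ by (7) with $(\gamma_n,\hat V(a_n))$ in place of $(\gamma,I)$. If anything is undefined, or if $\gamma_n\notin(0,1/2)$, take $\gamma_n=1/4$ and $a_n=\hat r=1$. Finally set

$$h=\hat r\log n,\qquad J_n=[\tilde\theta-\tau,\tilde\theta+\tau].$$

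**Proposition 2** *Under $\mathcal F$, these choices satisfy $\mathcal K$ and $\mathcal H$ in probability, and $\hat r/r_n\to1$ in probability.*

**Proof** The triangular kernel is a characteristic function. Fourier inversion therefore gives

$$E\sup_y|\hat g_\varphi(y)-E\hat g_\varphi(y)|\le\frac{\|\varphi\|}{b\sqrt m}=\|\varphi\|\,b.$$

The function $g$ is continuous and vanishes at infinity. So (4)–(6) imply $g(\theta)-g(\theta+t)\ge c_4\min(|t|^\gamma,1)$ for some $c_4>0$. It follows that $\tilde\theta-\theta=O_P(b)$, which gives (13).

For $t\in\{\tau,\tau^2\}$, (5) now gives

$$\hat D_\varphi(t)=t^\gamma\!\int\varphi q+O_P\big((b^\gamma+t^{\gamma+\delta})\log^2n\big),$$

uniformly over φ = 1 and the admitted $\varphi_j$. Likewise $\hat V(\varphi)=\int\varphi^2p+O_P(b^\gamma\log^3n)$. This proves (10). It also shows that $2\hat B-\hat V$ differs by a uniform $o_P(1)$ from

$$2\int\varphi q-\int\varphi^2p=I-\int(\varphi-q/p)^2p.$$

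The $\varphi_j$ are dense among the even functions in $L^2(p)$, so (11) follows. Consequently $\hat V(a_n)\to I$ and $\hat r/r_n\to1$, which gives (12). □

Compute $L_n$ with this tuning from the other $n-2m$ observations, and define

$$\theta_n\in\arg\max_{J_n}L_n,\qquad \pi_n(x)=\frac{e^{L_n(x)}1_{J_n}(x)}{\int_{J_n}e^{L_n}},\qquad \theta_n^*=\int x\,\pi_n(x)\,dx.$$

**Theorem 1** *Under $\mathcal F$,*

$$\Big(\frac{\theta_n-\theta}{r_n},\ \frac{\theta_n^*-\theta}{r_n},\ \int_{-\infty}^\theta\pi_n\Big)\ \xrightarrow{\ d\ }\ \Big(\xi,\ \zeta,\ \int_{-\infty}^0\pi\Big).$$

**Proof** Condition on the first $2m$ observations. Proposition 1 holds along every admissible non-random tuning sequence. By Proposition 2 it therefore holds for the random one.

When restricted to $|u|\le R$, the three statistics are functionals of $\ell_n$ that are a.s. continuous at $\log\Lambda$. By (17), the effect of the restriction vanishes as $R\to\infty$. □

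**Remark** If a symmetric $f$ is known up to translation, one can maximize $\sum_if^\circ(X_i-x)$, where $f^\circ$ is the centred shape. Use a grid of mesh $n^{-1/\gamma}$ in the interquartile range. By (1), (2) and Bernstein's inequality, for large $j$ the $j$-th grid point from θ beats the nearest one with probability at most $\exp(-c_5j^\gamma)$. The error is thus $O_P(n^{-1/\gamma})$, which is of smaller order than $r_n$. Any lower bound at rate $r_n$ must come from ignorance of the shape.

## 4 Toward an efficiency bound

We first record a known invariance of the limit (compare Dieker and Yakir, 2014). Put $\Lambda^u=\Lambda(u+\cdot)/\Lambda(u)$. For every measurable $\Psi\ge0$,

$$E\int\Psi(\Lambda^u)\,\pi(u)\,du=E\Psi(\Lambda). \tag{22}$$

Indeed, by the Cameron–Martin formula and stationarity of increments, $\Lambda^u$ has the law of Λ under the measure $\Lambda(u)\,dP$. Also $\pi(u)=\Lambda(u)\Lambda^u(-u)/\int\Lambda^u$. Hence $E[\Psi(\Lambda^u)\pi(u)]=E[\Psi(\Lambda)\pi(-u)]$, and we integrate over $u$.

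Taking $\Psi=\zeta^2$ and $\Psi=\xi^2$ gives

$$E\zeta^2=E\int(u-\zeta)^2\pi(u)\,du,\qquad E\xi^2=E\zeta^2+E(\xi-\zeta)^2. \tag{23}$$

We use logistic Gaussian process priors (Leonard, 1978). Fix $\gamma\in(0,1/2)$, an even positive density $f_0$ with Lipschitz logarithm, and an even, smooth, compactly supported function $\sigma\not\equiv0$. Put $\rho(v)=e^{-|v|^\gamma}$. Let $S$ be a continuous centred Gaussian process with $ES(x)S(x')=\rho((x-x')/2)$, and define

$$G(x)=\sigma(x)\,\frac{S(x)+S(-x)}{\sqrt2},\qquad f_G=\frac{f_0e^G}{\int f_0e^G}.$$

With $y=(x+x')/2$ and $z=(x-x')/2$, the covariance of $G$ is

$$C(x,x')=\sigma(x)\sigma(x')\big(\rho(z)+\rho(y)\big). \tag{24}$$

Let θ be independent of $G$ and uniform on a compact interval Θ. The prior Π is the law of the symmetric density $f_G(\cdot-\theta)$.

To compare two centres, take an independent copy $(S',G')$ of $(S,G)$ and put

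$$G_s=\sqrt{1-s}\;G+\sqrt s\;G'(\cdot-t),\qquad 0\le s\le1.$$

The next proposition says that along this path the cusp at 0 fades while a cusp at $t$ grows.

**Proposition 3** *Let $f=f_{G_s}$, $|y|,|t|\le\eta\le1$ and $\nu=(1-s)|y|^\gamma+s|y-t|^\gamma$. Put $\delta_0=\gamma^2/5$. For every $k$, uniformly in $s,y,t$,*

$$\Big\|\sup_{\|\varphi\|\le1}\Big|g_\varphi(y)-2\int\varphi f^2+2\nu\int\varphi\sigma^2f^2\Big|\Big\|_k\le C_k\,\eta^{\gamma+\delta_0}. \tag{25}$$

*Moreover, $f_G$ almost surely satisfies $\mathcal F$, with $\theta=0$, $q/p=\sigma^2$ and $I=2\int\sigma^4f_G^2$.*

**Proof** Put β = 2γ/5. Since β < γ/2, the β-Hölder norms of $S$ and $S'$ on compact sets have Gaussian tails. Below, Γ denotes random factors bounded by an exponential of these norms. They have all moments.

As in (1),

$$g_\varphi(y)=2\int\varphi f^2-\int\varphi(z)\big(f(y+z)-f(y-z)\big)^2dz+O(\Gamma\eta).$$

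Write $D_yS(z)=S(z+y)-S(z-y)$ and

$$U(z)=\sqrt{\tfrac{1-s}2}\,\big(D_yS(z)-D_yS(-z)\big)+\sqrt{\tfrac s2}\,\big(D_{y-t}S'(z)-D_{y-t}S'(-z)\big).$$

The functions $f_0,G,G'$ are even. Therefore

$$\log f(y+z)-\log f(y-z)=\sigma(z)U(z)+O(\Gamma\eta),\qquad f(y\pm z)=f(z)\big(1+O(\Gamma\eta^\beta)\big).$$

Since $|\sigma U|\le\Gamma\eta^\beta$, it follows that

$$\big(f(y+z)-f(y-z)\big)^2=f(z)^2\big\{\sigma(z)^2U(z)^2+O(\Gamma\eta^{3\beta})\big\}.$$

As $3\beta\ge\gamma+\delta_0$, it remains to replace $U^2$ by $2\nu$.

The covariance of $D_yS$ at lag $d$ is $2\rho(d/2)-\rho(d/2+y)-\rho(d/2-y)$. At $d=0$ it equals $2|y|^\gamma+O(\eta^{2\gamma})$. In general its absolute value is at most $C\eta^\gamma\min(1,\eta/|d|)^{3/2}$, because $\rho''(v)=O(|v|^{\gamma-2})$.

Hence the integral of $U^2-2\nu$ over any subinterval of a fixed compact set has mean $O(\eta^{2\gamma})$ and variance $O(\eta^{1+2\gamma})$. It is a Gaussian polynomial of degree two, so all its moment norms are $O(\eta^{2\gamma})$.

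Cover the support of σ by $O(\eta^{-\gamma/2})$ disjoint intervals of length $\eta^{\gamma/2}$. On each of them replace the β-Hölder function $\varphi\sigma^2f^2$ by a constant. This gives

$$\Big\|\sup_{\|\varphi\|\le1}\Big|\int\varphi\sigma^2f^2\,(U^2-2\nu)\Big|\Big\|_k\le C_k\big(\eta^{3\gamma/2}+\eta^{\gamma+\beta\gamma/2}\big),$$

which proves (25).

Now take $s=t=0$. Apply (25), with large $k$, on a grid of mesh $2^{-4j}$ in $2^{-j-1}\le|y|\le2^{-j}$. By the Borel–Cantelli lemma, (5) holds on these grids with $\delta=\delta_0/2$ and $q=2\sigma^2f_G^2$. It extends to all $|y|\le1$ because $g_\varphi$ is β-Hölder, uniformly in $\|\varphi\|\le1$. Condition (4) follows from symmetry and (1), and (6) is immediate. □

Given the centre θ, the sample has the marginal density

$$Q_\theta(x_1,\dots,x_n)=E\prod_if_G(x_i-\theta).$$

Put $\varepsilon_n=n^{-1/H}$. The ratio $\lambda=\varepsilon_n/r_n=(\kappa I/2)^{1/(2H)}$ depends on $G$ but not on $n$.

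**Proposition 4** *Form $L_n$ from the whole sample with $\gamma_n=\gamma$, $a_n=\sigma^2$ and $h=\varepsilon_n\log n$. For every $u$, under $Q_\theta$,*

$$\log\frac{Q_{\theta+\varepsilon_nu}}{Q_\theta}=L_n(\theta+\varepsilon_nu)-L_n(\theta)+o_P(1).$$

**Proof** Take θ = 0, $t=\varepsilon_nu\ne0$ and $\ell=L_n(t)-L_n(0)$. Write $f=f_{G_s}$ and $P_s(x)=E\prod_if(x_i)$. Then $P_0=Q_0$. Since $\log f_0$ is Lipschitz, $P_1/Q_t=e^{O(nt)}\to1$ uniformly. We derive and solve an approximate differential equation for $P_s$.

*Step 1: the derivative.* The covariance of $G_s$ is $C+s\Delta$, where $\Delta(x,x')=C(x-t,x'-t)-C(x,x')$. The Gaussian interpolation formula (see Kahane, 1986) states that, for a centred Gaussian vector with covariance $C+s\Delta$,

$$\frac d{ds}E\Psi=\frac12\sum_{j,k}\Delta_{jk}\,E\,\partial_j\partial_k\Psi .$$

Here Ψ is smooth, with derivatives of at most exponential growth.

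Apply this, in integrated form, to $\prod_if(x_i)$ with the normalizing integral replaced by Riemann sums. Dominated convergence removes the approximation, because $\sup|G_s|$ has Gaussian tails.

The first derivative of $\sum_i\log f(x_i)$ with respect to $G_s$ is the signed measure $\sum_i(\delta_{x_i}-f)$. The second is $-n$ times the covariance form of $f$. With the centring in (14) taken under $f$, we obtain

$$\partial_sP_s(x)=E\Big[T\prod_if(x_i)\Big],\qquad T=\sum_{i<l}\tilde\Delta(x_i,x_l)+\frac12\sum_i\Big(\tilde\Delta(x_i,x_i)-\int\tilde\Delta(x,x)f(x)\,dx\Big). \tag{26}$$

*Step 2: $T$ is asymptotically a statistic.* Let $E_s$ refer to drawing $G_s$ and then sampling from $f$. All bounds below are uniform in $s$, and $\sup f$ has all moments.

By (24), Δ is supported in a fixed compact set, and

$$\Delta(x,x')=\sigma(x)\sigma(x')\big(\rho(y-t)-\rho(y)\big)+O(|t|).$$

We have $|\rho(y-t)-\rho(y)|\le\big||y-t|^\gamma-|y|^\gamma\big|$. So both $\iint\Delta^2$ and $\int\Delta(x,x)^2dx$ are $O(|t|^{2H})=O(n^{-2})$. The second sum in $T$ therefore has variance $O(1/n)$.

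Let $F(x,x')=\sigma(z)^2(K_h(y-t)-K_h(y))$, so that $\ell=\sum_{i<l}F(X_i,X_l)$. Substitute $y=tv$. After division by $|t|^\gamma$, both $F$ and the main term of Δ tend to $\sigma(z)^2(|v|^\gamma-|v-1|^\gamma)$. The convergence holds in $L^2(dv\,dz)$ by domination. Since also $nt\to0$, we get $N\iint(\Delta-F)^2\to0$.

Thus $\tilde\Delta$ may be replaced by $\tilde F$ in the first sum of $T$. The linear term of (14) for $F$ has variance $O(n^3|t|^{2\gamma}h^2)=o(1)$. Consequently

$$E_s\Big|T-\ell+N\int\big(K_h(y-t)-K_h(y)\big)g_{\sigma^2}(y)\,dy\Big|\to0.$$

Insert (25) with $\eta=2h$. Its constant term integrates to zero, and its remainder contributes $O(Nh^{1+2\gamma+\delta_0})=o(1)$. Put

$$\mu_n=N\int\big(K_h(y-t)-K_h(y)\big)|y|^\gamma dy.$$

By (19), $\mu_n$ is nonnegative and bounded. Replacing $|y|^\gamma$ by $|y-t|^\gamma$ changes the sign of this integral. The term involving $g_{\sigma^2}$ is therefore $(s-\frac12)\,4\mu_n\int\sigma^4f^2$, up to an error tending to zero in mean.

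Let $\hat f$ be the triangular kernel density estimate with bandwidth $n^{-1/2}$. By the Hölder bound on $f$, we have $E_s\int\sigma^4(\hat f-f)^2\to0$. With the statistic $\hat v=4\mu_n\int\sigma^4\hat f^2\ge0$, we conclude that

$$\sup_sE_s\big|T-\ell+(s-\tfrac12)\hat v\big|\to0. \tag{27}$$

*Step 3: integration.* By (26) and (27),

$$\partial_sP_s=\big(\ell-(s-\tfrac12)\hat v\big)P_s+e_s,\qquad \sup_s\int_{\mathbb R^n}|e_s|\to0.$$

Multiply by $\exp\{-s\ell-s(1-s)\hat v/2\}$, which is at most $e^{|\ell|}$, and integrate over $s\in[0,1]$. For every $R$ this gives

$$\int_{|\ell|\le R}\big|e^{-\ell}P_1-P_0\big|\le e^R\sup_s\int|e_s|\to0.$$

By Propositions 1 and 3, applied conditionally on $G$, the statistic ℓ is tight under $P_0$. Hence $e^{-\ell}P_1/P_0\to1$ in $P_0$-probability. □

**Theorem 2** *Let Π be any of the priors above.*

*(i) Under $Q_\theta$, jointly with $G$, the finite-dimensional laws of $u\mapsto Q_{\theta+\varepsilon_nu}/Q_\theta$ converge to those of $u\mapsto\Lambda(\lambda u)$, where Λ is independent of $G$.*

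*(ii) Draw $f$ from Π and the sample from $f$. The posterior density of the centre, recentred at the true θ and rescaled by $r_n$, converges in law to π in $L^1(\mathbb R)$.*

**Proof** Part (i) combines Propositions 1, 3 and 4.

For (ii), note that the likelihood ratios in (i) and their limits have mean one. They are therefore uniformly integrable for each $u$. On $|u|\le R$, the process $L_n(\theta+\varepsilon_nu)-L_n(\theta)$ is uniformly bounded with high probability. So Proposition 4 and dominated convergence give

$$\int_{-R}^R\Big|\frac{Q_{\theta+\varepsilon_nu}}{Q_\theta}-e^{L_n(\theta+\varepsilon_nu)-L_n(\theta)}\Big|\,du\to0\quad\text{in probability}.$$

Since θ is a.s. interior to Θ, it remains to show that no posterior mass escapes. If ϑ is a posterior draw, then $(\vartheta,X)$ has the same law as $(\theta,X)$. By Theorem 1, both $\vartheta-\theta_n^*$ and $\theta-\theta_n^*$ are $O_P(\varepsilon_n)$. Hence so is $\vartheta-\theta$. □

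The efficiency bound takes the almost everywhere form introduced by Le Cam (1953). We write Φ for the standard normal distribution function.

**Theorem 3** *Let Π be any of the priors above, and let $T_n$ be any sequence of estimators, possibly depending on Π. For Π-almost every $f$, with its own θ and $r_n$, the following hold.*

*(i) The asymptotic quadratic risk satisfies*

$$\lim_{R\to\infty}\limsup_nE_f\min\Big\{\Big(\frac{T_n-\theta}{r_n}\Big)^2,R\Big\}\ge E\zeta^2.$$

*(ii) For every rational $x>0$,*

$$\limsup_nP_f\big(|T_n-\theta|\ge xr_n\big)\ge\Phi\big(-(4x)^H/2\big).$$

*In particular, $(T_n-\theta)/r_n$ has no normal or degenerate limit law.*

*For $T_n=\theta_n^*$, equality holds in (i) at every $f$ satisfying $\mathcal F$.*

**Proof** The last assertion follows from Theorem 1. Let $w\ge0$ be continuous and constant outside a compact set. We show that, for Π-almost every $f$,

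$$\limsup_nE_f\,w\big((T_n-\theta)/r_n\big)\ge\mathcal R(w):=E\inf_d\int w(d-u)\,\pi(u)\,du. \tag{28}$$

Let $\chi\ge0$ be bounded and continuous on $L^1(\mathbb R)$. The statistics $\hat\chi=\chi(\hat f)$ and $\hat\lambda=\varepsilon_n/\hat r$ are consistent for $\chi(f)$ and λ. Put

$$b_n(\vartheta)=\int\hat\chi\;w\big(\hat\lambda(T_n-\vartheta)/\varepsilon_n\big)\,Q_\vartheta .$$

Up to $o(1)$, the integral of χ times the risk in (28) with respect to Π equals the average of $b_n$ over Θ. This average changes by $o(1)$ under shifts of order $\varepsilon_n$.

We may therefore replace $b_n(\theta)$ by the average of $b_n(\theta+\varepsilon_nu)$ over $u\in\mathcal U=\{j/k:|j|\le k^2\}$. Minimizing under the integral sign, we see that this is at least the average over $u_0\in\mathcal U$ of

$$\int\hat\chi\ \inf_d\frac{\sum_{u\in\mathcal U}w(d-\hat\lambda u)\,Q_{\theta+\varepsilon_nu}}{\sum_{u\in\mathcal U}Q_{\theta+\varepsilon_nu}}\ Q_{\theta+\varepsilon_nu_0}.$$

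By translation equivariance and Theorem 2(i), this tends to

$$E\Big[\chi\big(f_G(\cdot-\theta)\big)\inf_d\frac{\sum_{u\in\mathcal U-u_0}w(d-\lambda u)\Lambda(\lambda u)}{\sum_{u\in\mathcal U-u_0}\Lambda(\lambda u)}\Big].$$

Let $k\to\infty$. The quotient of Riemann sums converges a.s. to $\int w(d-u)\pi(u)\,du$, uniformly in $d$ and in $|u_0|\le k-\sqrt k$. The other $u_0$ form a vanishing fraction of $\mathcal U$. Since Λ is independent of $G$,

$$\liminf_n\int\chi(f)\,E_f\,w\big((T_n-\theta)/r_n\big)\,d\Pi\ge\mathcal R(w)\int\chi\,d\Pi.$$

By approximation in $L^1(\Pi)$, the same holds when χ is the indicator of a Borel set. Fatou's lemma for the bounded risks now gives (28).

For (i), take $w=\min(u^2,R)$ with integer $R\to\infty$. For each realization of π, the minimizing values of $d$ stay bounded, so the infimum increases to the variance of π. By (23), $\mathcal R(w)$ increases to $E\zeta^2$.

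For (ii), choose $1\{|u|\ge2x\}\le w(u)\le1\{|u|\ge x\}$. Then $w(d-u)+w(d-u-4x)\ge1$ for all $d$ and $u$. By (22),

$$2\mathcal R(w)\ge E\int\min\{\pi(u),\pi(u+4x)\}\,du=E\min\{1,\Lambda(4x)\}=2\Phi\big(-(4x)^H/2\big).$$

Since $H<1$, this bound exceeds every normal tail for large $x$. □

**Remarks** (a) The priors reach every symmetric $f^*$ satisfying $\mathcal F$. More precisely, among symmetric densities with the same γ, consider the neighbourhood

$$\int|f-f^*|+\int|q-q^*|+|I-I^*|<\epsilon.$$

It has positive mass under some Π. Indeed, the weighted form of (1) shows that $q^*\ge0$, so we can choose $\sigma^2$ close to $q^*/p^*$ in $L^2(p^*)$. Let $f_0$ be the centred $f^*$ convolved with a narrow Laplace density, and let Θ be a short interval around its centre. Finally, $\sup|G|$ is arbitrarily small with positive probability.

Hence $E\zeta^2$ is the exact minimax value of the risk in (i) on every such neighbourhood. It is attained by an estimator that does not use symmetry.

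(b) The kernel mode $\theta_n$ has the optimal rate but is not efficient. By (23), it suffices to show that $P(\xi\ne\zeta)>0$. Suppose that ξ = ζ a.s. Subtract from $W$ a smooth nonnegative bump supported in $[1,2]$, which gives an equivalent law. On the event ξ < 1 this leaves ξ unchanged and strictly decreases ζ, a contradiction.

(c) In this regime the bandwidth has no first-order effect within the range (12). What matters is that the kernel has the same cusp as the curve, and that pairs are weighted by $q/p$.

(d) The restriction γ < 1/2 is used in (7), in (16) and in Proposition 4. We make no claim for γ ≥ 1/2, nor about efficiency at an individual non-symmetric density.

## 5 Testing for a peak at a preassigned location

The laws of ξ and ζ depend on the unknown γ. Inference can avoid them altogether.

**Corollary** *Under $\mathcal F$, the variable $\int_{-\infty}^\theta\pi_n$ converges in law to the uniform distribution on $(0,1)$.*

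**Proof** For $0<\alpha<1$, apply (22) to $\Psi(\Lambda)=1\{\int_{-\infty}^0\pi\le\alpha\}$. The left-hand side is

$$E\int1\Big\{\int_{-\infty}^u\pi\le\alpha\Big\}\pi(u)\,du=\alpha.$$

So $\int_{-\infty}^0\pi$ is uniform, and Theorem 1 applies. □

For the hypothesis $H_0:\theta=\theta_0$ we obtain the rule

$$\text{reject } H_0\quad\text{if}\quad\int_{-\infty}^{\theta_0}\pi_n\notin[\alpha/2,\,1-\alpha/2].$$

At every $f$ satisfying $\mathcal F$ and $H_0$, its rejection probability tends to α. By (17), its power tends to one along hypothesized locations with $|\theta_0-\theta|/r_n\to\infty$.

Equivalently, the α/2 and $1-\alpha/2$ quantiles of $\pi_n$ bound a confidence interval with asymptotic coverage $1-\alpha$ and length $O_P(n^{-2/(1+2\gamma)})$. Its construction requires no knowledge of γ, of $q$, or of the shape of $f$.
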